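# A LEAST PARTITION THEOREM FOR CHEBYSHEV APPROXIMATION BY FREE KNOTS LINEAR SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The max–min description of a linear spline rests on a partition, which records the order of its convex and concave knots. We ask which partitions can reach a given accuracy in Chebyshev approximation of a continuous function or of finite data. We prove that they are exactly the partitions obtained from a single least one by inserting knots. Hence optimal partitions for $0,1,2,\dots$ knots can be chosen nested, and the $2^k$ problems with $k$ knots and a prescribed partition have at most $k+1$ different optimal values. The nested sequence is unique for a generic continuous function, and every nested sequence occurs. Each problem with a prescribed partition (knots may vanish) has path-connected sublevel sets. A least partition need not exist in $L_p$, $1\le p<\infty$, or for splines of defect one and degree at least two.

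**Key words:** *Chebyshev approximation, linear spline, free knots, max–min functions, subword order*

**Mathematics Subject Classification:** *41A15, 41A50, 65D07*

## 1 Introduction

Chebyshev approximation by linear splines is a convex problem when the knots are fixed. Once the knots are free it is nonconvex, and part of the difficulty is combinatorial: at each knot the spline behaves either as a maximum or as a minimum of two linear functions.

Sukhorukova [10] encodes these choices by a *partition*, which groups successive subintervals into maximal concave runs. She notes that optimal partitions are usually unknown, and derives conditions for testing whether a given one may be optimal [10, Remark 3.2]. Stationary splines were later characterised in [11]. The method of [9], for one free knot, solves a separate problem for each of the two partitions and compares the results. For $k$ knots there are $2^k$ partitions.

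This raises a question: *how are the problems for different partitions related?* One might expect very different partitions to compete. For example, it might be possible to save one concave knot at the price of several convex ones, or the best partition might be rearranged when one more knot is allowed.

We show that no such trade-off exists. For every accuracy, one partition reaching it is contained in all the others that reach it, whatever their number of knots (Theorem 3.5). A single nested sequence of partitions, together with the unconstrained errors, then determines the optimal value for every partition (Theorem 3.7).

Section 2 gives the definitions and discusses related work. Section 3 proves the main results. Section 4 shows how to read the least partition from the function, determines which nested sequences occur, and gives counterexamples for other norms and degrees. Section 5 lists some remaining questions.

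## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1.** A *spline* is a continuous piecewise linear function on $[a,b]$ with finitely many pieces. Its *knots* are the points of $(a,b)$ where the slope changes. The slope increases at a *max-knot* and decreases at a *min-knot*. The knots divide $[a,b]$ into closed intervals, called *links*.

**Definition 2.2.** The *word* $w(s)$ of a spline $s$ lists its knots from left to right, with $+$ for a max-knot and $-$ for a min-knot. We write $u\preceq v$, and call $u$ a *subword* of $v$, if $u$ is obtained from $v$ by deleting any set of letters. The length of $u$ is $|u|$, and
$$S_u=\{s:\ w(s)\preceq u\}.$$

Words and partitions carry the same information, since the concave runs are separated precisely by the max-knots.

**Example 2.3.** A spline whose concave runs consist of $3,2,1,1$ links has the word $--+-++$. This is the spline of [10, Example 3.7] with its smooth knot discarded.

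**Remark 2.4.** Throughout, a partition is a property of the spline itself. The formula "maximum over the runs of the minimum within each run" need not reproduce the spline globally. For instance, the spline on $[-1,3]$ with pieces $0,\ t,\ 3-2t$ differs from $\max\{0,\min\{t,3-2t\}\}$ for $t>3/2$. Our results concern the classes $S_u$, and not such formulas with unrestricted coefficients.

**Definition 2.5.** For splines $p,q$, let $[p,q]$ be the set of splines $s$ with $\min\{p,q\}\le s\le\max\{p,q\}$. A set $K$ of splines is a *corridor* if $[p,q]\subset K$ whenever $p,q\in K$.

Any family of conditions $s(t)\in I_t$, where the $I_t$ are intervals, defines a corridor. This covers weighted and one-sided error bounds, interpolation conditions, and the sets $[p,q]$ themselves.

### 2.2 Existing Results

Three lines of research are close to ours.

The first minimises the *number of knots*. Imai and Iri [5] do this in linear time for a piecewise linear function and a given tolerance. Minimum-link paths in polygons can be built around the inflection edges of a shortest path [4]. The sparsest solutions of a minimal variation interpolation problem are described in [3].

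The second restricts the *number of changes of convexity* and leaves the number of knots unbounded. Cullinan [2], continuing work with Powell, solves this problem for data in the Chebyshev norm. He also reports that the solution set is connected, and that this fails for divided differences of higher order.

The third studies the *geometry of the set of splines with $n$ links*. Livshits [6] proved that near-best approximations from this set can be selected continuously. Tsar'kov [12] proved monotone path-connectedness for classes of $n$-piecewise functions. The signs of the knots are not prescribed in these results.

Connectedness of this kind already suggests that the splines with the fewest knots in a corridor share one word. The point of the present paper is the comparison of that word with the word of *every* spline in the corridor. To our knowledge this comparison and its consequences are new.

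We shall use one classical theorem. Its use for constructing monotone paths is a standard idea of geometric approximation theory (see [1]).

**Theorem 2.6 (Menger [7]).** *Let $(X,\rho)$ be a complete metric space. Suppose that for all $x\ne y$ there is $z\notin\{x,y\}$ with $\rho(x,z)+\rho(z,y)=\rho(x,y)$. Then any two points of $X$ are joined by an isometric image of a real interval.*

## 3 Free Knots Linear Spline Approximation: Optimal Partitions

### 3.1 Formulation

Let $T$ be either $[a,b]$ or a nonempty finite subset of it, and let $f$ be continuous on $T$. Put
$$\Psi(s)=\max_{t\in T}|s(t)-f(t)|,\qquad K(\varepsilon)=\{s:\ \Psi(s)\le\varepsilon\}.$$
For $\varepsilon>0$ the set $K(\varepsilon)$ is a nonempty corridor. The problem with a prescribed partition $u$ is
$$\text{minimise}\quad\Psi(s)\quad\text{subject to}\quad s\in S_u.\tag{3.1}$$
Denote its optimal value by $E(u)$. This is also the infimum over splines whose word is exactly $u$, because missing letters can be inserted by adding small multiples of $(t-\theta)_+=\max\{t-\theta,0\}$. The error of best approximation with at most $k$ free knots is
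$$E_k=E_k(f)=\min_{|u|=k}E(u).$$

### 3.2 Moving a Single Link

Let $S_u^M$ be the set of splines in $S_u$ with all slopes in $[-M,M]$.

**Lemma 3.1.** *A sequence in $S_u^M$ which is bounded at one point has a subsequence converging uniformly to an element of $S_u^M$.*

*Proof.* Pass to a subsequence with a constant word $v=v_1\dots v_n\preceq u$, along which the knots, the slopes and the values at $a$ converge. It converges uniformly to a spline $s$. The limiting slopes $m_0,\dots,m_n$ lie in $[-M,M]$ and satisfy $v_l(m_l-m_{l-1})\ge0$.

Some links may shrink to points. The jump of the slope at a knot of $s$ is then $\sum_{i<l\le j}(m_l-m_{l-1})$, where $i<j$ are consecutive indices of links that do not shrink. Some term has the sign of this sum, so some $v_l$ with $i<l\le j$ is the sign of the knot. Successive knots use successive disjoint ranges of indices. Hence $w(s)\preceq v$. □

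**Definition 3.2.** Let $p,q$ be splines and $d=q-p$. A link $J=[\alpha,\beta]$ of $p$ is *movable towards* $q$ in each of the following cases.

- **(A)** $d$ has no zero in $J$.
- **(B)** $d$ has exactly one zero $z$ in $J$, and either $z$ is an end of $J$ or $d$ changes sign at $z$.
- **(C)** $\alpha>a$, and in a two-sided neighbourhood of $\alpha$ the spline $q$ equals the linear function representing $p$ on the preceding link. Moreover, $d$ has exactly one zero $z$ in $(\alpha,\beta]$, and either $z=\beta$ or $d$ changes sign at $z$.

**Lemma 3.3.** *Suppose that $p$ and $q$ have slopes in $[-M,M]$ and that a link of $p$ is movable towards $q$. Then there is $\tilde p\in[p,q]\setminus\{p,q\}$ with slopes in $[-M,M]$ and $w(\tilde p)=w(p)$.*

*Proof.* Let $p=\ell$ on the movable link $J$. Put $h(t)=\sigma$ in case (A), and $h(t)=\sigma(t-z)$ in cases (B) and (C). Choose $\sigma=\pm1$ so that $hd\ge0$ on $J$.

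Replace $\ell$ by $\ell+\delta h$, and move each end of $J$ that is a knot to the intersection of the new line with the neighbouring line. For small $\delta>0$ this gives a spline $p_\delta\ne p$ with the same word. Also $p_\delta\to p$ as $\delta\to0$, so $p_\delta\neq q$.

We check that $p_\delta\in[p,q]$. An end equal to $z$ does not move. Consider any other end $e$ that is a knot, and let $\ell_0$ be the neighbouring line. In a fixed small neighbourhood of $e$,
$$p=\max\{\ell_0,\ell\},\qquad p_\delta=\max\{\ell_0,\ell+\delta h\},\tag{3.2}$$
or the same holds with minima. There are two possibilities.

- If $d(e)\ne0$, then $h(e)$ has the sign of $d(e)$. By (3.2), $p_\delta-p$ lies between $0$ and $\delta h$. For small $\delta$ it therefore lies between $0$ and $d$ near $e$.
- If $d(e)=0$, then we are in case (C), with $e=\alpha$ and $q=\ell_0$ near $e$. At a max-knot $h(e)<0$, and (3.2) gives $q\le p_\delta\le p$ near $e$. A min-knot is symmetric.

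Outside these neighbourhoods, $p_\delta-p$ equals $\delta h$ on $J$ and $0$ elsewhere. On this remaining part of $J$, the piecewise linear function $d$ vanishes at most at $z$. Hence $d/h$ is bounded below there, off $z$, by a positive constant, and $\delta h$ lies between $0$ and $d$ for small $\delta$.

Finally, in case (A) no slope changes. In cases (B) and (C), a one-sided slope of $d$ at $z$, taken from inside $J$, is nonzero and has sign $\sigma$. So the new slope $\ell'+\delta\sigma$ lies between $\ell'$ and a slope of $q$. □

All links of one spline may be blocked by the other spline. The key observation is that two splines cannot both be blocked.

**Lemma 3.4.** *If $p\ne q$, then one of these splines has a link which is movable towards the other.*

*Proof.* Suppose not. Let $d=q-p$ and $c=\inf\{t:\ d(t)\ne0\}$. Then $d$ has no zeros immediately to the right of $c$. Either $c=a$, or $c$ is a knot of $d$ and hence of $p$ or $q$. By symmetry, assume that a link $J=[c,\beta]$ of $p$ starts at $c$.

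Since (A) and (B) fail for $J$, the function $d$ has a zero in $(c,\beta]$. Let $z$ be the smallest one, and let $L=[\alpha',\beta']$ be the link of $q$ with $\alpha'<z\le\beta'$.

1. If $d(c)\ne0$, then $c=a$ and $d$ has no zero in $[a,z)$.
2. If $d(c)=0$, then $d$ is not linear on $[c,z]$, whereas $p$ is. So $q$ has a knot in $(c,z)$, and $c<\alpha'<z$. The link of $q$ preceding $L$ cannot lie in $[c,z)$, since it would satisfy (A) or (B). It therefore starts before $c$. Thus $c>a$, and $q$ is linear near $c$ and agrees with $p$ to the left of $c$. This is the first requirement of (C) for $J$.

In both cases $c\le\alpha'$ and $d(\alpha')\ne0$. Put $\gamma=\min\{\beta,\beta'\}$. The function $d$ is linear on $[\alpha',\gamma]$. So $z$ is its only zero there, and either $z=\gamma$ or $d$ changes sign at $z$.

If $\gamma=\beta'$, then $L$ is movable towards $p$ by (B). If $\gamma=\beta$, then $J$ is movable towards $q$, by (B) in case 1 and by (C) in case 2. This is a contradiction. □

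### 3.3 The Least Partition

**Theorem 3.5 (Least partition).** *Let $K$ be a nonempty corridor, and let $s\in K$ have the smallest number of knots. Then*
$$w(s)\preceq w(g)\quad\text{for every } g\in K.$$

*Proof.* Let $M$ bound the absolute values of the slopes of $s$ and $g$. By Lemma 3.1, the integral $\int_a^b|p-q|\,dt$ attains its minimum over the pairs
$$p\in[s,g]\cap S^M_{w(s)},\qquad q\in[s,g]\cap S^M_{w(g)}.$$
Suppose that $p\ne q$ for a minimising pair. By Lemmas 3.3 and 3.4, one of them can be replaced by a different spline in $[p,q]\subset[s,g]$ with the same word and the same slope bound. This strictly decreases the integral, which is impossible.

Hence $p=q$. This spline belongs to $K$, and its word is a subword of both $w(s)$ and $w(g)$. Since $s$ has the fewest knots, $w(p)=w(s)$. □

We call $w(s)$ the *least word* of $K$. It can be reached without making the spline steeper.

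**Proposition 3.6.** *For every $g$ in a corridor $K$ there is $s\in K$ which has the least word and whose slopes lie between the smallest and the largest slope of $g$.*

*Proof.* Take $s_0\in K$ with the least word, and let $M$ bound the absolute values of the slopes of $s_0$ and $g$. Let $s$ minimise $\int_a^b|s-g|\,dt$ over $[s_0,g]\cap S^M_{w(s_0)}$. Then $s$ has the least word, and by Lemma 3.3 none of its links is movable towards $g$.

Thus on each link of $s$ the function $g-s$ has either at least two zeros, or an interior zero without a change of sign. In both cases it has a local extremum inside the link. The slope of the link lies between the one-sided slopes of $g$ at that point. □

For $\varepsilon>0$, let $\omega(\varepsilon)$ be the least word of $K(\varepsilon)$. Theorem 3.5 says that
$$S_u\cap K(\varepsilon)\neq\emptyset\iff\omega(\varepsilon)\preceq u.\tag{3.3}$$

**Theorem 3.7 (Nested partitions).** *For every $f$ there are words $w_0\prec w_1\prec w_2\prec\cdots$, with $|w_k|=k$, such that the following statements hold.*

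1. *For every word $u$, problem (3.1) has a solution, and*
$$E(u)=E_{\kappa(u)},\qquad\text{where }\ \kappa(u)=\max\{k:\ w_k\preceq u\}.\tag{3.4}$$
2. *If $E_k<E_{k-1}$, then every spline with at most $k$ knots and error less than $E_{k-1}$ has the word $w_k$.*

*Proof.* If $\varepsilon'\le\varepsilon$, then $K(\varepsilon')\subset K(\varepsilon)$, so $\omega(\varepsilon)\preceq\omega(\varepsilon')$. The words $\omega(\varepsilon)$ therefore form a chain, which contains the empty word. Complete it to a sequence $(w_k)$ by inserting letters one at a time, and by appending letters if the chain is finite.

Since $\omega(\varepsilon)$ is one of the $w_k$, the relation $\omega(\varepsilon)\preceq u$ is equivalent to $|\omega(\varepsilon)|\le\kappa(u)$. The latter means that $K(\varepsilon)$ contains a spline with at most $\kappa(u)$ knots. Together with (3.3), this proves (3.4).

For existence, choose a spline $g$, with any number of knots, such that $\Psi(g)\le E(u)$. This is clearly possible if $E(u)>0$ or $T$ is finite. In the remaining case $f$ is a uniform limit of splines with at most $|u|$ knots. Along a subsequence the knots converge, and $f$ is linear between their limits, so we can take $g=f$.

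By (3.3) and Proposition 3.6, each $K(\varepsilon)$ with $\varepsilon>E(u)$ meets $S_u^M$, where $M$ depends only on $g$. Lemma 3.1 gives a solution as $\varepsilon\downarrow E(u)$.

Finally, if $|u|\le k$ and $u\ne w_k$, then $\kappa(u)\le k-1$, so $E(u)\ge E_{k-1}$. This proves the second statement. □

Thus a non-optimal partition with $k$ knots does no better than the best spline with $k-1$ knots.

**Example 3.8.** Suppose that $w_1=+$, $w_2=+-$ and $w_3=++-$. Formula (3.4) gives the optimal values of all eight problems with three knots.

| Partition | Optimal value |
|---|---|
| $++-$ | $E_3$ |
| $+-+$, $\ +--$, $\ -+-$ | $E_2$ |
| $+++$, $\ -++$, $\ --+$ | $E_1$ |
| $---$ | $E_0$ |

Let $E_{i,j}$ be the infimum of $\Psi$ over splines with at most $i$ max-knots and at most $j$ min-knots. These splines are the differences of a maximum of $i+1$ linear functions and a maximum of $j+1$ linear functions. The index $\infty$ means that there is no restriction. The two restrictions turn out to be independent.

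**Corollary 3.9.** $E_{i,j}=\max\{E_{i,\infty},E_{\infty,j}\}$.

*Proof.* The inequality $\ge$ is obvious. If $\varepsilon$ exceeds the right-hand side, then by Theorem 3.5 the word $\omega(\varepsilon)$ has at most $i$ letters $+$ and at most $j$ letters $-$. Hence $E_{i,j}\le\varepsilon$. □

### 3.4 Descent Within a Partition

A continuous path $\tau\mapsto s_\tau$ in $C[a,b]$ is *monotone* if $s_\tau(t)$ is a monotone function of $\tau$ for each $t$.

**Theorem 3.10.** *Any two splines $p,q$ are joined by a monotone path of splines along which the word first only loses letters and then only gains letters.*

*Proof.* Let $r$ have the least word of $[p,q]$. It suffices to join $p$ to $r$ by a monotone path along which the word only loses letters. The same construction joins $q$ to $r$, and the combined path is monotone because $r\in[p,q]$.

Let $X=[p,r]\cap S^M_{w(p)}$, with $M$ so large that $p,r\in X$. By Lemma 3.1 this set is compact in the uniform norm, so the $L_1$ metric induces the same topology on it. For splines $x,y,z$, the equality
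$$\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$$
holds exactly when $z\in[x,y]$. Lemmas 3.3 and 3.4 therefore verify the hypothesis of Theorem 2.6, and the resulting path from $p$ to $r$ in $X$ is monotone.

If the word is constant along this path, we are done. Otherwise, by Lemma 3.1, the parameters at which the word is a proper subword of $w(p)$ form a closed set. Follow the path to the first such spline $p_1$. Since $p_1\in[p,q]$, we have $w(r)\preceq w(p_1)$, and we can repeat the construction from $p_1$ to $r$. The concatenation is monotone because $p_1\in[p,r]$. The word becomes shorter at each repetition, so the process ends. □

**Corollary 3.11.** *The sublevel sets of problem (3.1) are path-connected. Every $p\in S_u$ is joined in $S_u$ to every solution by a path along which $\Psi$ does not increase. In particular, a strict local minimum of (3.1), with respect to the uniform norm, is its unique global minimum.*

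*Proof.* For $p,q\in S_u$, the path of Theorem 3.10 stays in $S_u\cap[p,q]$. If $q$ is a solution and $\tau<\tau'$, then $s_{\tau'}\in[s_\tau,q]$, so $\Psi(s_{\tau'})\le\max\{\Psi(s_\tau),\Psi(q)\}=\Psi(s_\tau)$. □

The corollary does not exclude local minima that are not strict.

## 4 Partition Verification

### 4.1 Reading the Least Word from the Function

For points $x<y<z$ of $T$, put
$$\Delta f(x,y,z)=\frac12\left(\frac{z-y}{z-x}f(x)+\frac{y-x}{z-x}f(z)-f(y)\right).$$
Its absolute value is the error of the best linear approximation on these three points.

**Definition 4.1.** A triple $(x,y,z)$ is an *$\varepsilon$-bend of sign $\sigma$* if $\sigma\Delta f(x,y,z)>\varepsilon$. A sequence of bends $(x_i,y_i,z_i)$ with signs $\sigma_i$ is *ordered* if

- $z_i\le x_{i+1}$ whenever $\sigma_{i+1}=\sigma_i$;
- $y_i\le x_{i+1}$ and $z_i\le y_{i+1}$ whenever $\sigma_{i+1}=-\sigma_i$.

An ordered sequence satisfies $z_{i-1}\le y_i\le x_{i+1}$, so it remains ordered when a bend is deleted.

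**Theorem 4.2.** *Let $\varepsilon>0$. The signs of any ordered sequence of $\varepsilon$-bends form a subword of $\omega(\varepsilon)$. The signs of any longest such sequence form $\omega(\varepsilon)$ itself.*

*Proof.* 1. Take $s\in K(\varepsilon)$ and an ordered sequence. Since $|\Delta(s-f)|\le\varepsilon$, we have $\sigma_i\Delta s(x_i,y_i,z_i)>0$. Hence there are points $a_i\in(x_i,y_i)$ and $b_i\in(y_i,z_i)$, which are not knots, with
$$\sigma_i\big(s'(b_i)-s'(a_i)\big)>0.\tag{4.1}$$
If $\sigma_{i+1}=\sigma_i$, then $b_i<a_{i+1}$. Otherwise both $b_i$ and $a_{i+1}$ lie in $(y_i,y_{i+1})$. In that case replace both by whichever gives the larger value of $\sigma_is'$. This preserves (4.1) for $i$ and for $i+1$.

Now $a_i<b_i\le a_{i+1}$ for all $i$, and each interval $(a_i,b_i)$ contains a knot of sign $\sigma_i$. This proves the first assertion. It remains to find an ordered sequence of length at least $|\omega(\varepsilon)|$.

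2. Let $T$ be finite. We use the greedy idea of minimum-link algorithms [5], keeping track of signs. Write $(t,\sigma)$ for the constraint $\sigma(\ell(t)-f(t))\ge-\varepsilon$ on a linear function $\ell$, where $t\in T$. Let $C_0$ consist of all these constraints. Once the $i$-th bend has been constructed, put
$$C_i=\{(t,\sigma_i):\ t\ge z_i\}\cup\{(t,-\sigma_i):\ t\ge y_i\}.$$

If some linear function satisfies $C_i$, call it $\ell_i$ and stop. Otherwise let $z$ be the first point of $T$ such that the constraints of $C_i$ at points $t\le z$ are inconsistent. For $i\ge1$ we have $z>z_i$, because a sufficiently steep line through $(z_i,f(z_i))$ satisfies the constraints up to $z_i$.

The linear functions satisfying the constraints of $C_i$ at points $t<z$ form a nonempty polyhedron. Their values at $z$ form a closed interval disjoint from $[f(z)-\varepsilon,f(z)+\varepsilon]$. Suppose that it lies below; the other case is symmetric and produces a bend of sign $-$. Let $\ell_i$ maximise the value at $z$ over the polyhedron.

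There are active constraints $(x,+)$ and $(y,-)$ with $x<y<z$. If there were none, we could choose $\xi<z$ with all active constraints of sign $-$ at points $\le\xi$ and all those of sign $+$ at points $\ge\xi$. Then $\ell_i+\delta(t-\xi)$ would be feasible for small $\delta>0$, and larger at $z$.

Thus $f-\ell_i$ equals $\varepsilon$ at $x$, equals $-\varepsilon$ at $y$, and exceeds $\varepsilon$ at $z$. So $(x,y,z)$ is an $\varepsilon$-bend of sign $+$, and we take it as the next bend. The definition of $C_i$ makes the sequence ordered. Since the $z_i$ increase, the process stops with $n$ bends and lines $\ell_0,\dots,\ell_n$.

By construction, $\sigma_i(\ell_i-\ell_{i-1})$ is nonpositive at $y_i$ and positive at $z_i$. So the two lines cross at a point $\theta_i\in[y_i,z_i)$, and $\theta_i<z_i\le y_{i+1}\le\theta_{i+1}$. Let $s$ be the spline with these pieces and knots.

Put $z_0=-\infty$ and $z_{n+1}=+\infty$. The line $\ell_i$ satisfies both constraints at each point of $T\cap[z_i,z_{i+1})$. It therefore remains to check $s$ at points $t\in T\cap(\theta_i,z_i)$. For $\sigma_i=+$ we have there
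$$f(t)-\varepsilon\le\ell_{i-1}(t)\le\ell_i(t)=s(t)\le f(t)+\varepsilon,$$
and $\sigma_i=-$ is symmetric. Hence $s\in K(\varepsilon)$ and $n\ge|\omega(\varepsilon)|$.

3. Let $T=[a,b]$, $k=|\omega(\varepsilon)|$ and $g\in K(\varepsilon)$. Take finite sets $T_1\subset T_2\subset\cdots$ with dense union. Suppose that on each $T_j$ the accuracy $\varepsilon$ can be reached with fewer than $k$ knots. By Proposition 3.6, it can be reached in this way with slopes bounded by those of $g$. Lemma 3.1 then gives a spline in $K(\varepsilon)$ with fewer than $k$ knots, which is impossible. So some $T_j$ requires $k$ knots, and step 2 applies to it. □

**Remark 4.3.** By (3.3), one spline with the fewest knots in $K(\varepsilon)$ decides, for all partitions at once, whether they reach the accuracy $\varepsilon$. For a piecewise linear $f$ on $[a,b]$ with $N$ pieces, the algorithm of [5] finds such a spline in $O(N)$ operations. Each partition $u$ is then tested by a single scan of its word.

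### 4.2 Which Sequences of Partitions Occur

By Theorem 3.7, the word $w_k$ is unique when $E_k<E_{k-1}$. We now show that this is the typical case, and that nestedness is then the only restriction.

**Theorem 4.4.**

1. *Let $T$ be finite. For all data outside a finite union of hyperplanes, $E_{k+1}<E_k$ whenever $E_k>0$.*
2. *Let $T=[a,b]$. The functions with $E_0>E_1>E_2>\cdots$ form a dense $G_\delta$ subset of $C[a,b]$.*
3. *Every sequence of words $u_0\prec u_1\prec\cdots$ with $|u_k|=k$ is the sequence $(w_k)$ of some function in this subset.*

*Proof.* 1. Outside finitely many hyperplanes, the numbers $|\Delta f|$ for different triples are different. Take such data, and suppose that $E_{k+1}=E_k=\varepsilon>0$. Theorem 4.2, applied at a level slightly below $\varepsilon$, gives an ordered sequence of $k+2$ bends with $|\Delta f|\ge\varepsilon$. Equality holds for at most one of them. After deleting it, at least $k+1$ ordered $\varepsilon$-bends remain, so $|\omega(\varepsilon)|>k$. This is impossible, because $E_k$ is attained.

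2. Each $E_k$ is continuous in $f$. By Baire's theorem, it suffices to show that the open set $\{f:\ E_{k+1}(f)<E_k(f)\}$ is dense.

Splines with more than $k+1$ knots are dense. Let $g$ be one of them, with slopes in $[-M,M]$. Since best approximations exist, $E_{k+1}(g)>0$. Take any $\eta$ with $0<\eta<E_{k+1}(g)/2$.

On a fine uniform grid $D=\{t_j\}$ of $[a,b]$, choose values close to $g(t_j)+(-1)^j\eta/2$ and outside the hyperplanes of part 1. Let $f$ be their piecewise linear interpolant. If the grid is fine enough, then $\|f-g\|\le\eta$ and all slopes of $f$ exceed $M$ in absolute value.

For any spline $s$ with slopes in $[-M,M]$, the function $f-s$ is monotone between grid points, so its norm is attained on $D$. By Proposition 3.6, the least words of $f$ on $D$ and on $[a,b]$ therefore coincide for all $\varepsilon\ge\eta$. Since $E_{k+1}(f)>\eta$, the values $E_k$ and $E_{k+1}$ are the same on $D$ as on $[a,b]$. Part 1 gives $E_{k+1}(f)<E_k(f)$.

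3. Put $s_0=0$ and $s_k=s_{k-1}+c_k(t-\theta_k)_+$. Choose the new knot $\theta_k$ and the sign of $c_k\neq0$ so that $w(s_k)=u_k$. For $k\ge1$, the number $\delta_k=E_{k-1}(s_k)$ satisfies $0<\delta_k\le\|s_k-s_{k-1}\|$. Choose each $c_{k+1}$ so small that $\|s_{k+1}-s_k\|\le\delta_k/4$.

Then $\delta_{k+1}\le\delta_k/4$, and $s_k$ converges uniformly to a function $f$ with $\|f-s_k\|\le\delta_k/3$. For this function,
$$E_k\le E(u_k)\le\delta_k/3<2\delta_k/3\le E_{k-1}.$$
Theorem 3.7 now gives $w_k=u_k$. □

### 4.3 Other Norms and Higher Degrees

**Example 4.5.** Approximate $f(t)=t^3$ in $L_p[-1,1]$, where $1\le p<\infty$. Let $\ell$ be a best linear approximation, and put $\varphi=|f-\ell|^{p-1}\operatorname{sign}(f-\ell)$. This function is nonzero almost everywhere. Hence $\int_{-1}^1\varphi(t)(t-\theta)_+\,dt\ne0$ for some $\theta$, as one sees by differentiating twice in $\theta$. So adding a suitable small multiple of $(t-\theta)_+$ to $\ell$ reduces the error.

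The map $s(t)\mapsto-s(-t)$ preserves the error and exchanges the words $+$ and $-$. Thus both words reach an accuracy which no linear function reaches, and there is no least word at this accuracy.

**Example 4.6.** A spline of degree $m\ge2$ and defect one has the form $P+\sum_jc_j(t-\theta_j)_+^m$, where $\deg P\le m$ and the $\theta_j$ increase. Its word is the sequence of signs of the nonzero $c_j$.

Let $T=\{t_1<\dots<t_{m+4}\}$. For $i=1,2,3$, let $D_i$ be the divided difference on $t_i,\dots,t_{i+m+1}$. Choose data with $(D_1f,D_2f,D_3f)=(0,1,0)$. The B-spline $B_i(\theta)=D_i(\cdot-\theta)_+^m$ is continuous, positive on $(t_i,t_{i+m+1})$ and zero elsewhere (see [8]). Put $B=(B_1,B_2,B_3)$. A polynomial $P$ making the spline interpolate the data exists exactly when
$$\sum_jc_jB(\theta_j)=(0,1,0).$$

At the points $t_2,\ t_3,\ t_{m+2},\ t_{m+3}$, the signs of $B$ are respectively
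$$(+,0,0),\quad(+,+,0),\quad(0,+,+),\quad(0,0,+).$$
So the knots $t_2,t_3$ give an interpolant with the word $-+$, and the knots $t_{m+2},t_{m+3}$ give one with the word $+-$.

On the other hand, $B_1+B_3>0$ on $[t_2,t_{m+3}]$, because $t_3<t_{m+2}$. Hence there is a constant $C$ such that $|D_2s|\le C(|D_1s|+|D_3s|)$ for every spline $s$ with at most one knot. The errors of these splines are therefore bounded away from zero. A common subword of $-+$ and $+-$ has at most one letter, so there is no least word for small $\varepsilon$.

## 5 Conclusions and Further Research Directions

In Chebyshev approximation by linear splines, the partitions which reach a given accuracy are exactly those containing one least partition. This partition can be read from the function. As the accuracy improves it changes only by insertion of knots, and every infinite sequence of single insertions occurs for some continuous function.

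The following problems are not settled here:

- to describe which groups of letters can enter $\omega(\varepsilon)$ simultaneously when several errors $E_k$ coincide;
- to find how many minimal words a corridor can have for splines of higher degree;
- to extend Theorem 3.5 to the left and right turns of simple polygonal paths in a simple polygon.

## References

[1] A.R. Alimov and I.G. Tsar'kov, Connectedness and solarity in problems of best and near-best approximation, *Russian Math. Surveys* 71 (2016) 1–77.

[2] M.P. Cullinan, Piecewise convex-concave approximation in the $\ell_\infty$ norm, arXiv:1007.4518, 2010.

[3] T. Debarre, Q. Denoyelle, M. Unser and J. Fageot, Sparsest piecewise-linear regression of one-dimensional data, arXiv:2003.10112, 2020.

[4] S.K. Ghosh, Computing the visibility polygon from a convex set and related problems, *J. Algorithms* 12 (1991) 75–95.

[5] H. Imai and M. Iri, An optimal algorithm for approximating a piecewise linear function, *J. Inform. Process.* 9 (1986) 159–162.

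[6] E.D. Livshits, Stability of the operator of $\varepsilon$-projection to the set of splines in $C[0,1]$, *Izv. Math.* 67 (2003) 91–119.

[7] K. Menger, Untersuchungen über allgemeine Metrik, *Math. Ann.* 100 (1928) 75–163.

[8] G. Nürnberger, *Approximation by Spline Functions*, Springer, Berlin, 1989.

[9] V. Peiris, D.K. Pham and N. Sukhorukova, Best free knot linear spline approximation and its application to neural networks, arXiv:2404.00008, 2024.

[10] N. Sukhorukova, A necessary optimality condition for free knots linear splines: special cases, *Pac. J. Optim.* 6 (2010) 305–317.

[11] N. Sukhorukova and J. Ugon, Characterisation theorem for best polynomial spline approximation with free knots, *Trans. Amer. Math. Soc.* 369 (2017) 6389–6405.

[12] I.G. Tsar'kov, Solarity and connectedness of sets in the space $C[a,b]$ and in finite-dimensional polyhedral spaces, *Sb. Math.* 213 (2022) 268–282.
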